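\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm,nohead]{geometry}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\CondG}{CondG}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{Critical forcing parameters for finite termination of the\\ alternating conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating conditional gradient (ACondG) method seeks a common point of two convex sets by computing one or both projections inexactly, with a tolerance governed by three forcing parameters $\gamma,\theta,\lambda$. In experiments it stops after finitely many iterations when the sets share an interior point. We determine for which parameters this is guaranteed. With warm starts and nearby interior initial points, the method terminates on every pair of sets satisfying Slater's condition if and only if $\gamma+\theta\ge2$ when one projection is inexact, and if and only if $\gamma+\theta\ge1$ when both are. Below these values, on two squares in the plane and from an open set of initial points, it never stops and, if $\gamma+\theta>0$, needs $\Theta(\epsilon^{-2})$ linear optimizations to reach accuracy $\epsilon$. For one inexact projection onto a smooth set of positive curvature and $\gamma=\lambda=0$, the critical value of $\theta$ drops from $2$ to exactly $4/3$.
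\end{abstract}

{\bf Keywords:} Convex feasibility problem, conditional gradient method, inexact projections, finite termination, forcing parameters.

{\bf AMS:} 65K05, 90C25, 90C30.

\section{Introduction}
Given closed convex sets $A,B\subset\R^n$, the {\it convex feasibility problem} is to
\begin{equation}\label{eq:cfp}
\mbox{find } x_*\in A\cap B .
\end{equation}
The alternating projection method solves it, in general, only in the limit. D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} replaced one or both projections by runs of the {\it conditional gradient (CondG) method} \cite{FW}, obtaining the methods ACondG-1 and ACondG-2. A run that projects $v$, relative to the previous iterate $u$, ends at a point $w$ whose duality gap is at most
\begin{equation}\label{eq:phi}
\varphi_{\gamma,\theta,\lambda}(u,v,w):=\gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2 .
\end{equation}
This is the largest tolerance allowed in \cite{DFP} and the one used in its experiments. For $A\cap B\neq\varnothing$, convergence of ACondG-$m$, $m\in\{1,2\}$, is proved there under conditions that imply $\gamma+\theta<1/m$. In every experiment in which $A\cap B$ had nonempty interior, the method reached $A\cap B$ in finitely many iterations, and the explanation was left for future work. A similar observation is made in \cite{DFU} for an approximate Douglas--Rachford method.

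The aim of this paper is to find out {\it how inexact the projections must be for ACondG to terminate}. We start each CondG run at the previous iterate $u$, as is done explicitly in \cite{DFU}, and we assume Slater's condition $(\inte A)\cap B\ne\varnothing$. The results are the following.
\begin{itemize}
\item If $\gamma+\theta\ge2/m$, then ACondG-$m$ makes only finitely many CondG steps from any interior initial points. If these points are close to each other, it stops in $A\cap B$ within an explicit number of iterations that does not depend on $n$ (Theorem~\ref{th:large}).
\item If $\gamma+\theta<2/m$, there are two squares on which it never stops, for an open set of such initial points. When $\gamma+\theta>0$, the error after $N$ steps is then of order exactly $N^{-1/2}$ (Theorem~\ref{th:squares}). For the parameters allowed in \cite{DFP}, termination fails from an open set of initial points on {\it every} pair of sets whose boundaries cross smoothly at a small angle (Theorem~\ref{th:all}).
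\item If $m=1$, $\gamma=\lambda=0$ and $A$ is smooth with positive curvature, like the ellipses of \cite{DFP}, the critical value of $\theta$ is $4/3$ (Theorems~\ref{th:smooth} and~\ref{th:disc}).
\end{itemize}

Finite termination under Slater's condition is usually obtained by adding overrelaxations or perturbations to a method based on projections or subgradients; see, for example, \cite{BWWX,BBILS,GBH,KRZ}. With linear optimization oracles, methods going back to Gilbert \cite{Gil} converge linearly under Slater-type conditions \cite{BT,Kal}. The alternating method of Braun, Pokutta and Weismantel \cite{BPW} has error $O(N^{-1/2})$, and becomes exact for polytopes when combined with linear programs. In our results nothing is added to the method, and termination is caused by the inexactness itself. To our knowledge, neither a guarantee of termination for ACondG nor a threshold of this kind has been published. We use three known ideas. Steps with relative gap at least one are the strict pivots of Kalantari \cite{Kal}. The slow zigzag of CondG near a face goes back to Canon and Cullum \cite{CC}. The slow zigzag on a disc, and its construction by running CondG backwards, are due to Halbey et al.\ \cite{Hal}. They treat one fixed target on the circle, and the number $4/3$ already appears in their contraction factor.

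Section~\ref{sec:pre} collects two geometric facts. Section~\ref{sec:condg} states the methods and their basic estimates. Sections~\ref{sec:large} and~\ref{sec:small} treat parameters above and below the critical values, respectively, and Section~\ref{sec:conc} lists what remains open.

\bigskip
\noindent{\bf Notation.} The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $[v]_i$ is the $i$-th coordinate of $v$. For a set $C$, $P_C$ is the projection onto $C$ and $d_C$ is the diameter of $C$.

\section{Preliminaries}\label{sec:pre}
Let $C\subsetneq\R^n$ be nonempty, closed and convex. The {\it depth} of $z$ in $C$ is $\delta_C(z):=\dist(z,\R^n\setminus C)$, and the {\it signed distance} is $f_C:=\dist(\cdot,C)-\delta_C$. Separation gives the standard formula
\begin{equation}\label{eq:signed}
f_C(z)=\max_{\|\nu\|=1}\ \inf_{c\in C}\ \langle\nu,z-c\rangle .
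\end{equation}

\begin{lemma}\label{le:depth}
The following properties hold:
\begin{itemize}
\item[(i)] $\delta_C$ is concave on $C$, and $\delta_C(w)<\|v-w\|$ whenever $w\in C$ and $v\notin C$;
\item[(ii)] if $C$ has a unique outer unit normal $\nu_C$ at $\bar x\in\partial C$, then for every $s>0$ the function $f_C-\langle\nu_C,\cdot\rangle$ is $s$-Lipschitz in a neighborhood of $\bar x$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:signed}, $f_C$ is convex. The closed ball of radius $\delta_C(w)$ about $w$ lies in $C$, so (i) follows. The maximizers in \eqref{eq:signed} are subgradients of $f_C$ at $z$, and the only maximizer at $\bar x$ is $\nu_C$. By compactness they tend to $\nu_C$ as $z\to\bar x$, which gives (ii).
\end{proof}

We call a compact convex set {\it positively curved} if it has nonempty interior and its boundary is of class $C^2$ with positive definite second fundamental form.

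\begin{lemma}\label{le:curved}
Let $C$ be positively curved, with outer unit normal $\nu(z)$, and set $\Delta(z,z'):=\langle\nu(z),z-z'\rangle$ for $z,z'\in\partial C$. There are $c_1,c_2>0$ such that $c_1\|z-z'\|^2\le\Delta(z,z')\le c_2\|z-z'\|^2$. Moreover, $\Delta(z,z')/\Delta(z',z)\to1$ uniformly as $\|z-z'\|\to0$.
\end{lemma}
\begin{proof}
By Taylor's formula, $2\Delta(z,z')$ equals the second fundamental form at $z$, evaluated on the tangential part of $z'-z$, up to a uniform error $o(\|z-z'\|^2)$. This form is continuous in $z$ and positive definite. For $z\ne z'$, $\Delta$ is continuous, and it is positive by strict convexity.
\end{proof}

\section{Conditional gradient (CondG) and ACondG methods}\label{sec:condg}
The {\it gap} of $w\in C$ with respect to a {\it target} $v\in\R^n$ is $g_C(w,v):=\sup_{z\in C}\langle v-w,z-w\rangle$. It vanishes for $w=P_C(v)$. For compact $C$ it is computed by a linear optimization (LO) oracle.

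\begin{algo}[$\CondG_C(\varphi,u,v)$]\ 
\begin{description}
\item[Step 0.] Set $w:=u$.
\item[Step 1.] Obtain $z\in\arg\max_{z\in C}\langle v-w,z\rangle$ from the oracle. If $g_C(w,v)\le\varphi(u,v,w)$, return $w$.
\item[Step 2.] Set $\alpha:=\min\{1,\ g_C(w,v)/\|z-w\|^2\}$, replace $w$ by $w^+:=w+\alpha(z-w)$ and go to Step 1.
\end{description}
\end{algo}
One execution of this algorithm is a {\it call}, and one update $w\mapsto w^+$ is a {\it CondG step}.

\begin{lemma}\label{le:step}
For a CondG step, put $\rho:=\|v-w\|$, $\rho_+:=\|v-w^+\|$, $g:=g_C(w,v)$ and $\tau:=g/\rho^2$. Then $\rho_+\le\rho$, $\alpha\le1/\tau$ and $\delta_C(w^+)\ge(1-\alpha)\delta_C(w)$. If $\alpha<1$, in particular if $\tau>1$, then
\begin{equation}\label{eq:dec}
\rho_+^2=(1-\alpha\tau)\rho^2\le\rho^2-g^2/d_C^2 .
\end{equation}
\end{lemma}
\begin{proof}
The identity $\rho_+^2=\rho^2-2\alpha g+\alpha^2\|z-w\|^2$ gives $\rho_+\le\rho$ and \eqref{eq:dec}. From $g\le\rho\|z-w\|$ we get $\alpha\le\rho^2/g$. The bound on the depth follows from concavity.
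\end{proof}

Let $(\gamma_k)$, $(\theta_k)$, $(\lambda_k)$ be bounded nonnegative sequences and let $\varphi_k:=\varphi_{\gamma_k,\theta_k,\lambda_k}$ be as in \eqref{eq:phi}. The set $A$ is compact, and so is $B$ when $m=2$.

\begin{algo}[ACondG-$m$ \cite{DFP}]\ 
\begin{description}
\item[Step 0.] Take $x^0\in A$. Set $y^0:=P_B(x^0)$ if $m=1$, and take $y^0\in B$ if $m=2$. If $x^0\in B$ or $y^0\in A$, {\bf stop}. Set $k:=0$.
\item[Step 1.] Set $y^{k+1}:=P_B(x^k)$ if $m=1$, and $y^{k+1}:=\CondG_B(\varphi_k,y^k,x^k)$ if $m=2$. If $y^{k+1}\in A$, {\bf stop}.
\item[Step 2.] Set $x^{k+1}:=\CondG_A(\varphi_k,x^k,y^{k+1})$. If $x^{k+1}\in B$, {\bf stop}.
\item[Step 3.] Increase $k$ by one and go to Step 1.
\end{description}
\end{algo}

The target of a call always lies outside the set of that call. At every moment, also during a call, there is a {\it current pair} in $A\times B$, and the distance between its points never increases. We write
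\[
\rho_k:=\|x^k-y^k\|,\qquad \sigma_k:=\gamma_k+\theta_k,
\]
and fix $M\ge1$ with $\sigma_k+4\lambda_k\le M$ for all $k$. During a call $\|w-v\|\le\|u-v\|$, and hence
\begin{equation}\label{eq:tol}
\sigma_k\|w-v\|^2\le\varphi_k(u,v,w)\le M\|u-v\|^2 .
\end{equation}
From now on {\it we assume Slater's condition}: $A$ contains a ball of radius $r>0$ centered at some $c\in B$. For $x\in A$ and $y\in B$ with $x\neq y$, testing the gaps at $c+r(y-x)/\|y-x\|\in A$ and $c\in B$ gives
\begin{equation}\label{eq:slater}
g_A(x,y)+g_B(y,x)\ge\|x-y\|^2+r\|x-y\| .
\end{equation}
We set $q:=(1-r^2/(4d_A^2))^{1/2}\in(1/2,1)$.

\begin{lemma}\label{le:local}
Suppose that $\rho_k\le r/(8M)$ and that iteration $k$ reaches Step 2. Put $\rho:=\|x^k-y^{k+1}\|$.
\begin{itemize}
\item[(i)] If $g_B(y^{k+1},x^k)\le r\rho/2$, the call on $A$ begins with a step for which $\tau>4$ and $\rho_+\le q\rho$.
\item[(ii)] In any case, $\rho_{k+1}\le q\rho_k$ if this call returns.
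\end{itemize}
Consequently, if $\rho_0\le r/(8M)$, all points of all current pairs lie within $2\rho_0/(1-q)$ of $x^0$.
\end{lemma}
\begin{proof}
In (i), \eqref{eq:slater} gives $g_A(x^k,y^{k+1})>r\rho/2\ge4M\rho^2$. By \eqref{eq:tol} a step is made, and \eqref{eq:dec} applies. Item (ii) is clear if $\rho\le\rho_k/2$. Otherwise $g_B(y^{k+1},x^k)\le M\rho_k^2\le2M\rho_k\rho\le r\rho/2$, and (i) applies. Finally, the points produced in iteration $k$ lie within $2\rho_k$ of $x^k$.
\end{proof}

\begin{definition}
A start is \emph{interior} if $x^0\in\inte A$ and, when $m=2$, also $y^0\in\inte B$. The method \emph{terminates locally} on $(A,B)$ if it stops from every interior start with $\rho_0$ sufficiently small.
\end{definition}

\section{The ACondG method with large forcing parameters}\label{sec:large}
By Lemma~\ref{le:depth}(i), one of the current points is in $A\cap B$ as soon as the depth of the other reaches their distance. We show that a large tolerance permits only steps that reduce the distance at least as fast as the depth (for $m=2$, the geometric mean of the two depths).

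\subsection{The ACondG method for arbitrary sets}
For $x\in A$ and $y\in B$ with $x\ne y$, define
\[
\Phi(x,y):=\frac{\delta_A(x)^2}{\|x-y\|^2}\quad\mbox{if } m=1,\qquad\quad
\Phi(x,y):=\frac{\delta_A(x)\,\delta_B(y)}{\|x-y\|^2}\quad\mbox{if } m=2 .
\]

\begin{theorem}\label{th:large}
Assume that $\sigma_k\ge2/m$ for all $k$ and that the start is interior. Then ACondG-$m$ makes only finitely many CondG steps. If $\rho_0\le r/(8M)$, it stops at a point of $A\cap B$, either at Step 0 or within $2k_0$ iterations, where
\[
k_0:=\left\lceil\frac{8d_A^2}{r^2}\,\ln\frac1{\Phi_0}\right\rceil,\qquad \Phi_0:=\Phi(x^0,y^0).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:tol}, every step has $\tau>2/m\ge1$. Hence $\alpha<1$, interior points remain interior, and $\rho_+^2\le\rho^2-\rho^4/d_C^2$. Since $\rho\ge\dist(v,C)>0$ during a call, every call returns.

By Lemma~\ref{le:step}, a step multiplies the value of $\Phi$ at the current pair by at least
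\begin{equation}\label{eq:factor}
\frac{(1-\alpha)^{2/m}}{1-\alpha\tau}\ \ge\ \frac{1-2\alpha/m}{1-\alpha\tau}\ \ge\ 1 .
\end{equation}
The exact projections of ACondG-1 do not decrease $\Phi$ either. For the step in Lemma~\ref{le:local}(i) we have $1-2\alpha/m\ge1-\alpha\tau/2\ge(1-\alpha\tau)^{1/2}$, so the factor in \eqref{eq:factor} is at least $\rho/\rho_+\ge1/q$. On the other hand, $\Phi(x^k,y^k)<1$ as long as the method has not stopped, by Lemma~\ref{le:depth}(i).

Let $\rho_0\le r/(8M)$ and suppose that $2k_0$ iterations are completed without stopping. Note that $q^{k_0}\le\Phi_0$. We claim that Lemma~\ref{le:local}(i) applies for $k_0\le k<2k_0$. For $m=1$ this holds because $g_B(y^{k+1},x^k)=0$. For $m=2$, from $y^{k+1}\notin A$ and $x^k\notin B$ we get
\[
\rho:=\|x^k-y^{k+1}\|>\delta_A(x^k)=\Phi(x^k,y^k)\frac{\rho_k^2}{\delta_B(y^k)}>\Phi_0\rho_k .
\]
Lemma~\ref{le:local}(ii) gives $\rho_k\le\Phi_0r/(8M)$. Thus $g_B(y^{k+1},x^k)\le M\rho_k^2\le r\rho/8$, which proves the claim. It follows that $\Phi(x^{2k_0},y^{2k_0})\ge q^{-k_0}\Phi_0\ge1$, a contradiction.

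Now let $\rho_0$ be arbitrary. If $\rho_k\le r/(8M)$ for some $k$, we apply the above from that iteration on. Otherwise each step of a run that does not stop reduces the squared distance by a fixed amount, so there are finitely many steps.
\end{proof}

\begin{remark}
The bound on $\rho_0$ serves only to exclude stalling, that is, iterations without any CondG step. It can be dropped if each such iteration is followed by one step of Gilbert's method \cite{Gil} and by the stopping tests. This is a CondG step on $A-B$ (on $A-\{y\}$ if $m=1$) from $x-y$ with target $0$, in which both points use the same $\alpha$. By \eqref{eq:slater} it has $\tau>1$, so it preserves interior points and satisfies \eqref{eq:dec}. Hence the distance falls below $r/(8M)$. From then on no iteration stalls, by Lemma~\ref{le:local}, and Theorem~\ref{th:large} applies.
\end{remark}

\subsection{The ACondG-1 method for a positively curved set}
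On a curved set the point returned by the oracle contributes some depth of its own, and this lowers the critical value.

\begin{theorem}\label{th:smooth}
Assume that $A$ is positively curved and $\sigma:=\inf_k\sigma_k>4/3$. Then ACondG-1 stops from every $x^0\in A$ with $\rho_0\le r/(8M)$.
\end{theorem}
\begin{proof}
Suppose it does not. Every step has $\tau>\sigma$, so $\alpha<1$ and every call returns. By Lemma~\ref{le:local} every iteration contains a step and $\rho_k\to0$. By strict convexity the current point of $A$ is interior after the first step. Consider a later step, with the notation of Lemma~\ref{le:step}, and put $\delta:=\delta_A(w)$ and $\delta_+:=\delta_A(w^+)$. Both are less than $\rho$, and $\nu(z)=(v-w)/\rho$.

We first show that $\alpha$ is small. Let $\tilde z\in\partial A$ lie on the segment $[w,v]$. Then
\[
\Delta(z,\tilde z)\ge\langle\nu(z),z-v\rangle=(\tau-1)\rho\ge\tau\rho/4 .
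\]
Since $\tilde z-w$ is a nonnegative multiple of $\nu(z)$, we have $\langle z-\tilde z,\tilde z-w\rangle\ge0$. Lemma~\ref{le:curved} now gives $\|z-w\|^2\ge\|z-\tilde z\|^2\ge\tau\rho/(4c_2)$, and so $\alpha\le4c_2\rho$.

Let $\bar z$ be a point of $\partial A$ nearest to $w^+$. Then
\begin{align}
\delta_+&=\langle\nu(\bar z),\bar z-w^+\rangle\ge(1-\alpha)\delta+\alpha\Delta(\bar z,z),\label{eq:gain}\\
\Delta(z,\bar z)&\ge\langle\nu(z),z-w^+\rangle-\delta_+\ge\big((1-\alpha)\sigma-1\big)\rho .\label{eq:rev}
\end{align}
We claim that $\Delta(\bar z,z)\ge\rho/3$ for all but finitely many steps. Otherwise, along the exceptional steps, $\|z-\bar z\|\to0$ and $\Delta(z,\bar z)/\Delta(\bar z,z)\to1$ by Lemma~\ref{le:curved}. This contradicts \eqref{eq:rev}, because $\alpha\to0$ and $\sigma-1>1/3$.

Put $\mu:=4/(3\sigma)<1$. From \eqref{eq:gain}, $\rho>\delta$, Bernoulli's inequality and \eqref{eq:dec}, all late steps satisfy
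\[
\delta_+/\delta\ \ge\ 1-2\alpha/3\ \ge\ (1-\alpha\sigma)^{\mu/2}\ \ge\ (\rho_+/\rho)^{\mu}.
\]
Projections onto $B$ do not change $\delta$ and do not increase $\rho$. Thus the positive quantity $\delta/\rho^\mu$ is eventually nondecreasing. This is impossible, since $\delta/\rho^\mu<\rho^{1-\mu}\to0$.
\end{proof}

\section{The ACondG method with small forcing parameters}\label{sec:small}
In this section we show that none of the constants $2$, $1$ and $4/3$ can be lowered.

\subsection{The ACondG method for two sets crossing at a small angle}
We say that $A$ and $B$ {\it cross} at $\bar x\in\partial A\cap\partial B$ with {\it aperture} $s$ if they have unique outer unit normals $\nu_A,\nu_B$ at $\bar x$ and $s=\|\nu_A+\nu_B\|\in(0,2)$. By Lemma~\ref{le:depth}(ii), $\bar x-t(\nu_A+\nu_B)$ is then interior to both sets for small $t>0$, so Slater's condition holds. Put $h:=f_A+f_B$. No point with $h>0$ belongs to $A\cap B$. We consider starts with
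\begin{equation}\label{eq:start}
h(x^0)>\rho_0/2 .
\end{equation}
Every neighborhood of $\bar x$ contains a nonempty open set of interior starts of this kind. Indeed, for small $t>0$, on the segment from $\bar x+t(\nu_B-\nu_A)$ to $\bar x+t(\nu_B+\nu_A)$ the function $f_B$ is positive and $f_A$ changes sign. At a zero $x$ of $f_A$ we have $h(x)=\|x-P_B(x)\|>0$, and it suffices to perturb $(x,P_B(x))$.

\begin{lemma}\label{le:trap}
Let $\kappa\in\{1,2\}$ and $\sigma_k\le\sigma<\kappa/m$ for all $k$. There is $s_0>0$, depending only on $\kappa,m,\sigma,M$, with the following property. Let $A$ and $B$ cross at $\bar x$ with aperture $s\le s_0$, and let $x^0,y^0$ be sufficiently close to $\bar x$ and satisfy \eqref{eq:start}. Suppose that every output $w$ of a call on $C$ with target $v$, except possibly $y^1$, satisfies
\begin{equation}\label{eq:kappa}
g_C(w,v)\ge(\kappa-s)\,\|v-w\|\,\delta_C(w).
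\end{equation}
Then $h>0$ at both points of every current pair, and ACondG-$m$ never stops.
\end{lemma}
\begin{proof}
Put $c:=(1-m\sigma/\kappa)/2\in(0,1/2]$. We will choose first $\varepsilon\in(0,1)$ and then $s_0\le c\varepsilon/24$. The constants in $O(\cdot)$ depend only on $M$. Take $R>0$ such that $f_A-\langle\nu_A,\cdot\rangle$ and $f_B-\langle\nu_B,\cdot\rangle$ are $s$-Lipschitz within distance $4R$ of $\bar x$. There $h$ is $3s$-Lipschitz. By Lemma~\ref{le:local} we may assume that all current points stay within $R$ of $\bar x$ and that $M\rho_0\le sR$.

We prove by induction on even $k$ that
\begin{equation}\label{eq:inv}
h(x^k)\ge c\rho_k/2>0 .
\end{equation}
For $k=0$ this follows from \eqref{eq:start}. Assume it for $k$. All current points of iterations $k$ and $k+1$ lie within $4\rho_k$ of $x^k$, so at these points
\[
h\ge(c/2-12s)\rho_k\ge(1-\varepsilon)c\rho_k/2>0 .
\]
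Hence the method does not stop in these iterations. If one of their calls does not return, we are done. Otherwise $\rho_{k+2}>0$, and \eqref{eq:inv} holds for $k+2$ whenever $\rho_{k+2}\le(1-\varepsilon)\rho_k$. So assume $\rho_{k+2}>(1-\varepsilon)\rho_k$.

Let $w\in C$ be an exact or inexact projection of $v$ computed in these two iterations. Put $d:=v-w$ and $\zeta:=d/\|d\|-(1+3s)\nu_C$. Since $\|\zeta\|\le3$ and $\langle\nu_C,\zeta\rangle\le-3s$, we have $f_C(w+R\zeta)\le f_C(w)\le0$, that is, $w+R\zeta\in C$. Therefore $R\langle d,\zeta\rangle\le g_C(w,v)\le M\rho_k^2\le sR\rho_k$, and
\begin{equation}\label{eq:dir}
\|d\|-\langle\nu_C,d\rangle\le4s\rho_k,\qquad \big\|d-\|d\|\nu_C\big\|^2\le8s\rho_k^2 .
\end{equation}
Apply this to $d_1:=x^k-y^{k+1}$, $d_2:=y^{k+1}-x^{k+1}$ and $d_3:=x^{k+1}-y^{k+2}$, whose lengths lie in $[(1-\varepsilon)\rho_k,\rho_k]$. As $\|\nu_A+\nu_B\|=s$, both $x^k-x^{k+1}=d_1+d_2$ and $y^{k+1}-y^{k+2}=d_2+d_3$ have length $O(\varepsilon+\sqrt s)\rho_k$. By \eqref{eq:phi}, the gaps at $x^{k+1}$ and $y^{k+2}$ are at most $(\sigma+O(\varepsilon+s))\rho_k^2$. Now \eqref{eq:kappa} gives
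\[
\delta_A(x^{k+1})\le\big(\sigma/\kappa+O(\varepsilon+s)\big)\rho_k .
\]
The same bound holds for $\delta_B(y^{k+2})$ if $m=2$, while $\delta_B(y^{k+2})=0$ if $m=1$. Using \eqref{eq:dir} once more,
\[
h(x^{k+1})\ge\langle\nu_B,d_3\rangle-s\|d_3\|-\delta_B(y^{k+2})-\delta_A(x^{k+1})\ge\big(2c-O(\varepsilon+s)\big)\rho_k\ge c\rho_k,
\]
provided $\varepsilon$ and $s_0$ are small. Hence $h(x^{k+2})\ge(c-6s)\rho_k\ge c\rho_{k+2}/2$.
\end{proof}

\begin{theorem}\label{th:all}
Assume that $\sup_k\sigma_k<1/m$. There is $s_0>0$ such that, whenever $A$ and $B$ cross at $\bar x$ with aperture at most $s_0$, every neighborhood of $\bar x$ contains a nonempty open set of interior starts from which ACondG-$m$ never stops.
\end{theorem}
\begin{proof}
The ball of radius $\delta_C(w)$ about $w$ lies in $C$, so \eqref{eq:kappa} always holds with $\kappa=1$.
\end{proof}

\subsection{The ACondG method for two squares}
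Near the midpoint of an edge, the zigzag of CondG keeps the gap at twice the lower bound just used. This factor closes the interval between Theorems~\ref{th:large} and~\ref{th:all}.

\begin{theorem}\label{th:squares}
Assume that $\sup_k\sigma_k<2/m$. Let $A,B\subset\R^2$ be squares of side $2$ that cross, with sufficiently small aperture, at a point $\bar x$ which is the midpoint of an edge of each. Then every neighborhood of $\bar x$ contains a nonempty open set of interior starts from which ACondG-$m$ never stops. If also $\underline\sigma:=\inf_k\sigma_k>0$, then for each of these starts the distance between the current points after $N$ CondG steps is $\Theta(N^{-1/2})$.
\end{theorem}
\begin{proof}
Take an interior start near $\bar x$ that satisfies \eqref{eq:start} and, if $m=2$, has $x^0-y^0$ not parallel to $\nu_B$. By Lemma~\ref{le:local} all current points lie within $\eta$ of $\bar x$, where $\eta$ is as small as we wish.

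Consider a call on $C$, in coordinates with $\bar x=0$ and $C=[-1,1]\times[-2,0]$. Write $w=(b,-p)$, with $p=\delta_C(w)>0$, and put $d:=v-w$ and $\rho:=\|d\|$. Since $v\notin C$, we have $[d]_2>p$. If $[d]_1\ne0$, the oracle returns $z=(\varsigma,0)$, where $\varsigma$ is the sign of $[d]_1$, and
\begin{equation}\label{eq:sqgap}
g_C(w,v)=|[d]_1|\,(1-\varsigma b)+[d]_2\,p .
\end{equation}
A step has $\alpha\le\rho/\|z-w\|\le2\rho\le1/2$, and it multiplies $p$ by $1-\alpha$. After it, $d$ is orthogonal to $z-w$. In terms of the new values of $b,p,d$ this says $[d]_1=-\varsigma[d]_2\,p/(1-\varsigma b)\neq0$. The next vertex is therefore $(-\varsigma,0)$, and after every step
\begin{equation}\label{eq:zig}
d=\rho\,(\nu_C+O(\eta)),\qquad g_C(w,v)=\frac{2[d]_2\,p}{1-\varsigma b}=(2+O(\eta))\,\rho p .
\end{equation}

The first relation in \eqref{eq:zig} also holds after an exact projection. By \eqref{eq:sqgap} and \eqref{eq:tol}, it holds after a call without steps as well. Hence each call on $C$ after the computation of $y^1$ starts with $d=-\rho(\nu_{C'}+O(\eta))$, where $C'$ is the other square. The two normals are not parallel, so $|[d]_1|/\rho$ is bounded away from zero. By \eqref{eq:sqgap} the gap exceeds $M\rho^2$ for small $\eta$, and the call makes at least one step. Thus \eqref{eq:zig} gives \eqref{eq:kappa} with $\kappa=2$, and Lemma~\ref{le:trap} proves the first statement.

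Let $\underline\sigma>0$. Every step has $g>\underline\sigma\rho^2$, so by \eqref{eq:dec} it increases $\rho^{-2}$ by at least $\underline\sigma^2/8$. This is the upper bound. For the lower bound, let $p$ be the depth of the current point of $A$. The first steps of the calls on $A$ have $\sum\alpha\le2\rho_0/(1-q)\le1/2$, so together they multiply $p$ by at least $1/2$. Every other step on $A$ has $\underline\sigma\rho^2<g\le3\rho p$ by \eqref{eq:zig}, whence $\alpha\le2g\le18p^2/\underline\sigma$. Since $(1-\alpha)^{-2}\le1+6\alpha$ for $\alpha\le1/2$, such a step increases $p^{-2}$ by at most $108/\underline\sigma$. After $N$ steps, therefore,
\[
p^{-2}\le4\big(\delta_A(x^0)^{-2}+108N/\underline\sigma\big).
\]
The current point of $B$ is outside $A$ by Lemma~\ref{le:trap}, so $\rho>p$.
\end{proof}

\begin{corollary}
For constant forcing parameters, ACondG-$m$ terminates locally on every pair of sets satisfying Slater's condition if and only if $\gamma+\theta\ge2/m$, whatever the value of $\lambda$.
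\end{corollary}

\begin{remark}
The start in Theorem~\ref{th:large} must be interior. In the example above, let $x^0\notin B$ lie on the edge of $A$, close to $\bar x$, and let $y^0=P_B(x^0)$. For any bounded parameters, all steps run along the two edges and give exact projections. These never reach $\bar x$.
\end{remark}

\subsection{The ACondG-1 method for a disc}
Here $A\subset\R^2$ is the closed unit disc, $\gamma_k=\lambda_k=0$ and $\theta_k=\theta$. For $\theta<1$, Theorem~\ref{th:all} applies with $B$ a half-plane, so we fix $\theta\in[1,4/3)$. We construct an infinite run backwards, inverting the CondG steps as in \cite{Hal}, and choose $B$ at the end.

The function $F(X):=\sqrt{1+X^2}-X$ is decreasing, has $|F'|<1$ on $(0,\infty)$ and fixes $X_*:=1/\sqrt3$. Hence $F(F(X))>X$ for $0\le X<X_*$. Since $\sqrt{\theta-1}<X_*$, we can choose
\[
0\le X_0\le\sqrt{\theta-1}<X_1<F(F(X_0)),
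\]
with $X_0<\sqrt{\theta-1}$ if $\theta>1$, and then $X_2>F(X_0)$ with $F(X_2)>X_1$. Thus $F$ maps $[X_0,X_2]$ into the interior of $J:=[X_1,X_2]$, and it is a contraction on $J$. Fix $\varepsilon\in(0,1/10)$ with $\theta':=(1-\varepsilon)^2(1+X_1^2)>\theta$. The constants in $O(\cdot)$ depend only on these choices, and all distances $\rho$ below are assumed sufficiently small.

For a pair $(w,v)$, let $\psi$ be the counterclockwise angle from $v$ to $v-w$, and put
\[
\rho:=\|v-w\|,\qquad e:=\|v\|-1,\qquad t:=\rho-e,\qquad X:=|\psi|/\sqrt{2t}.
\]
The pair is {\it admissible} if $0\le e\le\varepsilon\rho$ and $|\psi|\le\varepsilon$. It is {\it terminal} if, in addition, $X=X_0$. For an admissible pair, $\|w\|^2=(1+e)^2-2(1+e)\rho\cos\psi+\rho^2<1$, so $w\in\inte A$. The oracle returns $z=(v-w)/\rho$. Defining $\beta\in(|\psi|,\pi/2)$ by $\cos\beta=\langle z,w\rangle$, we have
\begin{equation}\label{eq:discgap}
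g_A(w,v)/\rho=1-\cos\beta=t+(1+e)(1-\cos\psi).
\end{equation}
Since $(1-\varepsilon)\rho\le t\le\rho$ and $(1-\varepsilon)\psi^2/2\le1-\cos\psi\le\psi^2/2$, it follows that
\begin{equation}\label{eq:test}
g_A(w,v)\le\theta\rho^2\quad\mbox{if } X=X_0,\qquad\quad g_A(w,v)\ge\theta'\rho^2\quad\mbox{if } X\ge X_1 .
\end{equation}
Also $\cos\psi-\cos\beta$ equals both $t(1+O(\psi^2))$ and $\frac12(\beta^2-\psi^2)(1+O(\beta^2))$. Hence
\begin{equation}\label{eq:beta}
\beta=\sqrt{\psi^2+2t}\ (1+O(t)).
\end{equation}

The chord through $w$ orthogonal to $z$ ends at the two points $z'$ obtained by rotating $z$ by $\pm\beta$. For either of them, $w':=v-(\rho/\cos\beta)z'$ lies on the line of this chord, and $w$ lies between $w'$ and $z'$. If $(w',v)$ is admissible, the oracle returns $z'$ at $w'$, and the CondG step from $w'$ leads exactly to $w$. The parameters of these two {\it predecessors} are
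\begin{equation}\label{eq:back}
\rho'=\rho/\cos\beta,\qquad \psi'=\psi\pm\beta .
\end{equation}
Let $Q$ denote the counterclockwise rotation by a right angle.

\begin{lemma}\label{le:back}
Let $(x,y)$ be a terminal pair with $\varrho:=\|x-y\|$ small, and let $\hat\psi\in[\varepsilon/20,\varepsilon/5]$. There is a terminal pair $(x^-,y^-)$ such that:
\begin{itemize}
\item[(i)] finitely many CondG steps with target $y$, all with $\tau\ge\theta'$, lead from $x^-$ to $x$;
\item[(ii)] the angle $\psi$ of $(x^-,y)$ is $\hat\psi+O(\varrho\ln(1/\varrho))$;
\item[(iii)] $3\varrho\le\|x^--y^-\|\le20\varrho$, and $y-y^-$ is a positive multiple of $Q(y-x^-)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $t_0$ be the value of $t$ at $(x,y)$. Choose the integer $j$ so that $T_*:=\frac12\big(\pi\hat\psi/(3\cdot2^j)\big)^2$ lies in $[4t_0,16t_0)$. Then $j=O(\ln(1/\varrho))$ and $4^{-j}=O(\varrho)$. We take predecessors of $x$, with target $y$, in two phases. Throughout them $e$ is fixed and $\rho$ increases, so the pairs are admissible as long as $|\psi|\le\varepsilon$.

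In the first phase, choose the sign in \eqref{eq:back} so that $|\psi'|=\beta-|\psi|$. The sign of $\psi$ then alternates. While $X\in[X_0,X_2]$ and $t=O(\varrho)$, relations \eqref{eq:discgap}, \eqref{eq:beta} and \eqref{eq:back} give
\[
t^2\le t'-t=O(\varrho^2),\qquad X'=F(X)+O(\varrho).
\]
Hence all these predecessors have $X\in J$. End the phase as soon as $t\ge T_*$ and $\psi>0$. This takes at least a constant times $1/\varrho$ steps, and $F$ is a contraction on $J$. So at the end $X=X_*+O(\varrho)$, and $t$ has a value $T=T_*(1+O(\varrho))$.

In the second phase, take $j$ predecessors with $\psi'=\psi+\beta$. Suppose $\psi\le\varepsilon$ so far. The angles $\beta$ used in this phase add up to at most $\psi$, so $\rho$ has grown during it by a factor of at most $1/\cos\psi$. Therefore $t=T(1+O(\psi^2))$ and $t\le2T$. As $\psi$ at least doubles in each step, $X\ge X_1$ persists. Moreover, \eqref{eq:beta} becomes $\beta=\sqrt{\psi^2+2T}\,(1+O(\varrho))$, so $Y:=\psi/\sqrt{2T}$ satisfies
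\[
Y'=G(Y)\,(1+O(\varrho)),\qquad G(Y):=Y+\sqrt{1+Y^2}.
\]
Now $G(\cot a)=\cot(a/2)$, $X_*=\cot(\pi/3)$, and $\ln G(Y)$ is a $1$-Lipschitz function of $\ln Y$. After $i\le j$ steps, therefore,
\[
\psi=\sqrt{2T}\,\cot\Big(\frac{\pi}{3\cdot2^i}\Big)\,\big(1+O(j\varrho)\big).
\]
For $i=j$ the right-hand side is $\hat\psi+O(\varrho\ln(1/\varrho))$, because $\cot a=(1+O(a^2))/a$. In particular $\psi$ stays below $\varepsilon/4$, which justifies our supposition by induction. Let $x^-$ be the last predecessor. Then (ii) holds, (i) follows from \eqref{eq:test}, and $\tilde\rho:=\|y-x^-\|\in[3\varrho,17\varrho]$.

It remains to find $y^-$. Put $z:=(y-x^-)/\tilde\rho$, $L:=\|y\|$ and $v(\xi):=y-\xi Qz$. With $\psi$ the angle in (ii), in the orthonormal basis $(z,-Qz)$ we have
\[
v(\xi)=(L\cos\psi,\ L\sin\psi+\xi),\qquad v(\xi)-x^-=(\tilde\rho,\ \xi).
\]
These vectors are parallel at $\bar\xi:=\tilde\rho L\sin\psi/(L\cos\psi-\tilde\rho)\le\varepsilon\tilde\rho/2$. For $0\le\xi\le\bar\xi$ both have slopes in $[0,\varepsilon/2]$, and $0\le\|v(\xi)\|-1\le\varepsilon\varrho+\bar\xi\le\varepsilon\tilde\rho$. So the pairs $(x^-,v(\xi))$ are admissible. Their parameter $X$ moves continuously from a value at least $X_1$ to $0$. Choose $\xi>0$ with $X=X_0$ and set $y^-:=v(\xi)$. Then (iii) holds.
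\end{proof}

\begin{theorem}\label{th:disc}
Let $\gamma_k=\lambda_k=0$ and $\theta_k=\theta<4/3$. There is a closed convex set $B\subset\R^2$, meeting the interior of the unit disc $A$, such that ACondG-1 does not terminate locally on $(A,B)$.
\end{theorem}
\begin{proof}
As noted, we may assume $\theta\ge1$. Fix a small $\varrho_*>0$. Start from a terminal pair $(x,y)$ with $\|x-y\|<\varrho_*$ and $\arg y=0$, and set $\omega:=\varepsilon/10$. Apply Lemma~\ref{le:back} with $\hat\psi:=\omega+\sqrt\varrho-\arg y$, then replace $\omega$ by $\arg(y-x^-)$ and $(x,y)$ by $(x^-,y^-)$. Repeat until $\|x-y\|>\varrho_*$. In each round $\omega$ increases by an amount in $(0,2\sqrt\varrho)$ and $y$ moves by $O(\varrho)$. Since $\varrho$ grows geometrically, $\omega$ and $\hat\psi$ remain $\varepsilon/10+O(\sqrt{\varrho_*})$, so the lemma always applies.

Number the terminal pairs in reverse order as $(x^k,y^k)$, $0\le k\le K$. Let $z_k$ be the unit vector along $y^{k+1}-x^k$ and $\omega_k:=\arg z_k$. Then
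\begin{equation}\label{eq:chain}
\begin{gathered}
20^{-k}\varrho_*\le\|x^k-y^k\|\le20\cdot3^{-k}\varrho_*,\qquad y^{k+1}-y^k=\xi_kQz_k\ \mbox{ with }\xi_k\ge0,\\
\omega_{k+1}\le\omega_k,\qquad \omega_k\in[\varepsilon/20,\varepsilon/5],\qquad \omega_k-\arg y^{k+1}\in[\varepsilon/20,\varepsilon/5].
\end{gathered}
\end{equation}
Let the distance within the pair we started from tend to $0$, so that $K\to\infty$. For fixed $k$, the number of steps from $x^k$ to $x^{k+1}$ stays bounded, by \eqref{eq:dec} and \eqref{eq:chain}. A step on the disc depends continuously on $(w,v)$ as long as the gap is positive. A diagonal subsequence therefore gives an infinite sequence of terminal pairs satisfying \eqref{eq:chain}, in which steps with target $y^{k+1}$ and $\tau\ge\theta'>\theta$ lead from $x^k$ to $x^{k+1}$. With \eqref{eq:test}, this means that
\[
x^{k+1}=\CondG_A(\varphi_k,x^k,y^{k+1}).
\]
The pair $(x^k,y^k)$ passes the gap test and $(x^k,y^{k+1})$ fails it, so $\xi_k>0$. Since $\langle y^{k+1},Qz_k\rangle<0$, we get $\|y^k\|>\|y^{k+1}\|\ge1$. Thus no $y^k$ lies in $A$.

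Define
\[
B:=\{y\in\R^2:\ \langle z_k,y-y^{k+1}\rangle\ge0\ \mbox{ for all }k\}.
\]
The number $\langle z_k,y^{l+1}-y^l\rangle=\xi_l\sin(\omega_k-\omega_l)$ is nonpositive for $l\le k$ and nonnegative for $l>k$. Hence every $y^l$ belongs to $B$. It follows that $x^k\notin B$ and $P_B(x^k)=y^{k+1}$. So ACondG-1, started at any $x^k\in\inte A$, follows the sequence and never stops, although $\dist(x^k,B)\to0$.

Finally, $y^k\to y^\infty\in B\cap\partial A$, $\omega_k\to\omega_\infty$ and $z_k\to z_\infty$. The ray from $y^\infty$ in the direction $Qz_\infty$ lies in $B$, because $\langle z_k,Qz_\infty\rangle=\sin(\omega_k-\omega_\infty)\ge0$. It enters $\inte A$, because $\langle y^\infty,Qz_\infty\rangle\le-\sin(\varepsilon/20)$.
\end{proof}

\section{Conclusions}\label{sec:conc}
A common interior point does not by itself make ACondG terminate. With warm starts, local termination of ACondG-$m$ is guaranteed exactly when $\gamma+\theta\ge2/m$. As $\gamma+\theta$ reaches this value, the worst-case number of LO calls needed for accuracy $\epsilon$ on a fixed instance, from a nearby interior start, drops from order $\epsilon^{-2}$ to a number independent of $\epsilon$. This does not contradict the experiments in \cite{DFP}, which concern particular starts in floating point arithmetic.

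For positively curved sets our results are less complete. We found the critical value $4/3$ for ACondG-1 with $\gamma=\lambda=0$, but we have not decided the case $\theta=4/3$, and the starts in Theorem~\ref{th:disc} are specially chosen. For other values of $\gamma$ and $\lambda$ we know only that the critical sum $\gamma+\theta$ lies between $1$ and $4/3$. For ACondG-2 on two positively curved sets it lies between $1/2$ and $1$.

\end{document}
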